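\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}{\mathrm{av}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{A One-Step Analysis of Distributed Learning of\\
$\alpha$-Potential Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the method of Chen and Maheshwari for fitting an
$\alpha$-potential function to a game with continuous actions and
private utilities. Their central result is that a distributed
primal--dual oracle has uniform one-sided error $\tO(K^{-1/4})$ after
$K$ iterations. Its proof controls, in turn, the growth of the
multipliers, the disagreement among players, and an ergodic Lagrangian
gap.

We prove the result by summing one inequality for a single step of the
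algorithm. Neighbor averaging and dual regularization each contribute a
negative square, and these squares absorb the disagreement and the
multipliers in the step where they occur. With other stepsize exponents,
the same proof gives $\tO(K^{-q})$ for every $q\in(0,1/2)$. We also give
a short, direct proof of the end-to-end guarantee for tree search with
this oracle.
\end{abstract}

\section{Introduction}

In a potential game, one function records what every player gains from
a unilateral deviation~\cite{MS}. An $\alpha$-potential function does so
up to an error $\alpha$, and guarantees for equilibria and learning
improve as this error decreases~\cite{COP,Guo}. It is therefore useful
to compute the least error attainable in a given class of functions.

Chen and Maheshwari~\cite{CM} address this task when actions are
continuous and each utility is known only to its owner. Their method
searches over tuples of deviations with the tree-search algorithm
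EXOTIC~\cite{EXOTIC}, and evaluates each tuple with a distributed
regularized primal--dual method (DRPDM). They prove that $K$ iterations
of DRPDM have error $\tO(K^{-1/4})$, uniformly over
tuples~\cite[Theorem~7]{CM}. They then deduce an end-to-end
rate~\cite[Theorem~12]{CM} from the analysis in~\cite{EXOTIC}.

The proof of the oracle bound in~\cite{CM}, the only one we know of,
uses five lemmas. The first bounds the growth of the multipliers. The
second inserts this bound into a consensus recursion, which is solved
using a third lemma on convolutions of geometric and polynomial
sequences. The fourth bounds an ergodic Lagrangian gap, and the fifth
estimates the resulting power sums. Khuzani and Li~\cite{KL} likewise
pass from a multiplier bound to a consensus bound for a closely related
method. Other network algorithms with dual regularization are studied
in~\cite{YHX,YPS} and, for nonconvex finite maxima, in~\cite{LWL}.

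We instead expand one squared distance over one iteration, and keep two
negative terms that are discarded in~\cite{CM}. Averaging with
neighbors subtracts the square of the current disagreement. This pays
for all errors caused by disagreement, at a cost of order
$\eta_k^2(1+\|\mu\|^2)$, where $\eta_k$ is the stepsize and $\mu$ the
multiplier vector. Regularization with weight $\beta_k$ subtracts
$\eta_k\beta_k\|\mu\|^2$, which cancels the dependence on $\mu$ once
$\eta_k/\beta_k$ is small. What remains telescopes.

The ingredients are known. Telescoping a squared distance is standard
for saddle-point methods~\cite{NO}, and our comparison point is the one
in~\cite{CM}. The cancellation of $\|\mu\|^2$ is due to Mahdavi, Jin,
and Yang~\cite{MJY}, in a centralized setting. The descent produced by
averaging appears in~\cite{NL,YLY}, and absorbing infeasibility into a
negative square is familiar from random projection
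methods~\cite{Nedic}. Khuzani and Li note that the analysis
of~\cite{MJY} does not supply the multiplier bound that their consensus
estimate needs. Our point is that, for DRPDM, the consensus estimate can
be omitted. The contributions are as follows.

\noindent\textbf{(1)}
We prove the oracle bound of~\cite{CM}, for the same algorithm and with
the same uniformity, without auxiliary lemmas
(Theorem~\ref{thm:inner}). The proof covers a wider range of parameters,
some of which give a faster rate.

\noindent\textbf{(2)}
We prove the end-to-end rate without invoking the convergence theorems
of~\cite{EXOTIC} (Theorem~\ref{thm:outer}). This part adapts the
cell-counting argument of Bartlett, Gabillon, and Valko~\cite{BGV}, on
which~\cite{EXOTIC} also builds. It needs neither the Lambert $W$
function nor a division into regimes. The only outside result used in
this paper is Helly's theorem.

\paragraph{Notation}
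Norms and inner products are Euclidean for vectors and Frobenius for
matrices. We write $P_\Omega$ for projection onto a closed convex set
$\Omega$, $[x]_+$ for $\max\{x,0\}$, $\mathbf 1$ for the all-ones
vector, and $\mathbf e_m$ for the $m$th coordinate vector. A subscript
$\av$ denotes an average over players, and $\tO$ hides logarithmic
factors. The players communicate over a connected undirected graph with
neighbor sets $\mathcal N_i$ and Laplacian $L$. Its smallest positive
eigenvalue is $\lambda_2$ and its largest is $\lambda_{\max}$.

\section{Problem Formulation}

We use the setting of~\cite{CM}. Each player
$i\in\mathcal I:=\{1,\ldots,N\}$ has a nonempty compact action set
$\mathcal A_i\subseteq\mathbb R^{d_i}$ and an $L_u$-Lipschitz utility
$u_i$ on $\mathcal A:=\prod_i\mathcal A_i$. For a function $\varphi$ on
$\mathcal A$ and $y=(a,a')\in\mathcal Y:=\mathcal A^2$, put
$\Delta_\varphi(y;i):=\varphi(a_i',a_{-i})-\varphi(a)$.

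The candidate potentials are $\langle\theta,\psi(\cdot)\rangle$, where
$\psi:\mathcal A\to\mathbb R^d$ is $L_\psi$-Lipschitz and $\theta$
ranges over a nonempty compact convex set $\Theta\subseteq\mathbb R^d$.
The error of a candidate on a deviation of player $i$ is
\[
\ell_i(\theta,y):=\langle\theta,\Delta_\psi(y;i)\rangle
-\Delta_{u_i}(y;i).
\]
Reversing the deviation changes the sign of this error. Hence the least
uniform bound $\alpha$ on $|\ell_i|$ attainable in the class is
\[
p^\star:=\min_{\theta\in\Theta}\ \max_{y\in\mathcal Y}\
\max_{i\in\mathcal I}\ \ell_i(\theta,y).
\]

\section{Finite-Tuple Reformulation}

For $w=(y_1,\ldots,y_{d+1})\in\mathcal W:=\mathcal Y^{d+1}$, let
\begin{gather*}
h_i^w(\theta):=\max_{j}\ell_i(\theta,y_j),\qquad
F(\theta,w):=\max_i h_i^w(\theta),\\
G(w):=\min_{\theta\in\Theta}F(\theta,w).
\end{gather*}
Each $h_i^w$ is convex and $G_\psi$-Lipschitz, where
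$G_\psi:=\max_{i,y}\|\Delta_\psi(y;i)\|$. Each $\ell_i(\theta,\cdot)$ is
Lipschitz with constant
$L_{\rm game}:=2(L_\psi\max_{\theta\in\Theta}\|\theta\|+L_u)$. Maxima
and minima preserve this constant, so $G$ is $L_{\rm game}$-Lipschitz in
the metric $d_{\mathcal W}(w,\widetilde w):=\max_j\|y_j-\widetilde y_j\|$.
In particular, $G$ attains its maximum.

The next identity is used in~\cite{CM,EXOTIC}. We include its classical
proof~\cite{Levin,Borwein}. It is needed only for
Theorem~\ref{thm:outer}.

\begin{proposition}[Reformulation]
\label{prop:helly}
$p^\star=\max_{w\in\mathcal W}G(w)$.
\end{proposition}

\begin{proof}
Clearly $G\leq p^\star$. Helly's theorem~\cite{DGK} states that a family
of compact convex subsets of $\mathbb R^d$ has a common point if every
subfamily of at most $d+1$ sets does. By the definition of $G$, it
applies to the sets
$\{\theta\in\Theta:\max_i\ell_i(\theta,y)\leq\max G\}$,
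$y\in\mathcal Y$. A common point shows that $p^\star\leq\max G$.
\end{proof}

\section{Distributed Oracle and Outer Optimization}

We first recall the oracle that estimates $G(w)$ and give the complete
proof of its accuracy. We then turn to the search over $w$.

\subsection{Inner Distributed Optimization Oracle}

\subsubsection{The DRPDM oracle}

Let $\mathcal T$ be a compact interval, of length $T$, that contains
$h_i^w(\theta)$ for all $i\in\mathcal I$, $w\in\mathcal W$, and
$\theta\in\Theta$. Player $i$ holds a point
$z_i=(\theta_i,t_i)\in\mathcal Z:=\Theta\times\mathcal T$ and a
multiplier $\mu_i\geq0$. Fix $c,\beta_0,\sigma>0$ with
$\sigma\lambda_{\max}\leq1$, and set
\[
\eta_k:=c(k+1)^{-\tau},\qquad \beta_k:=\beta_0(k+1)^{-q}.
\]

The oracle~\cite[Algorithm~1]{CM} starts from arbitrary
$z_i[0]\in\mathcal Z$ and $\mu_i[0]=0$. At iteration $k$, player $i$
picks $j$ maximizing $\ell_i(\theta_i[k],y_j)$, so that
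$s_i[k]:=\Delta_\psi(y_j;i)$ is a subgradient of $h_i^w$ at
$\theta_i[k]$. With all quantities on the right taken at iteration $k$,
it computes
\begin{align*}
g_i[k]&:=(\mu_is_i,\ 1/N-\mu_i),\\
r_i[k]&:=h_i^w(\theta_i)-t_i-\beta_k\mu_i,\\
z_i[k+1]&:=P_{\mathcal Z}\Bigl[z_i-\eta_kg_i
 -\sigma\sum_{j\in\mathcal N_i}(z_i-z_j)\Bigr],\\
\mu_i[k+1]&:=[\mu_i+\eta_kr_i]_+.
\end{align*}
After $K$ iterations, with $S_K:=\sum_{k<K}\eta_k$, the oracle returns
\[
\bar\theta_w[K]:=\frac1{S_K}\sum_{k<K}\eta_k\theta_\av[k],
\quad
\widehat G_K(w):=F(\bar\theta_w[K],w).
\]

\subsubsection{Finite-time analysis}

In this subsection, constants may depend on the game, the potential
class, $\mathcal T$, the graph, and the algorithm parameters. They do
not depend on $w$, $k$, $K$, or the initial points. The case
$(\tau,q)=(3/4,1/4)$ of the following result is~\cite[Theorem~7]{CM}.

\begin{theorem}[Uniform inner-oracle accuracy]
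\label{thm:inner}
Let $0<q<\tau<1$. There is a constant $C$ such that, for all
$w\in\mathcal W$ and $K\geq1$,
\begin{equation}
\label{eq:general}
0\leq\widehat G_K(w)-G(w)\leq
\frac{C+\sum_{k<K}\eta_k\beta_k}{S_K}.
\end{equation}
In particular, if $q\in(0,1/2)$ and $\tau=1-q$, there is a constant
$C_1>0$ such that
\begin{equation}
\label{eq:rate}
0\leq\widehat G_K(w)-G(w)\leq C_1(1+\log K)K^{-q}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bound holds because $\bar\theta_w[K]\in\Theta$. For the upper
bound, fix $w$, a player $m$, and a minimizer $\theta^\star$ of
$F(\cdot,w)$. Then $z^\star:=(\theta^\star,G(w))\in\mathcal Z$. Let
$X[k]$ and $g[k]$ be the matrices with rows $z_i[k]-z^\star$ and
$g_i[k]$, and define
\[
V_k:=\|X[k]\|^2+\|\mu[k]-\mathbf e_m\|^2.
\]
Consider one iteration, and drop $k$ and $w$ from the notation.

\emph{Expanding the distance.}
Put $E:=\sigma LX$. Its $i$th row is
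$\sigma\sum_{j\in\mathcal N_i}(z_i-z_j)$. Since projections are
nonexpansive,
\[
V_{k+1}\leq\|X-E-\eta g\|^2+\|\mu-\mathbf e_m+\eta r\|^2.
\]
The symmetric matrix $\sigma L$ has eigenvalues in $[0,1]$, so
$\langle E,X\rangle\geq\|E\|^2$. With
$R:=\langle g,X\rangle-\langle r,\mu-\mathbf e_m\rangle$, expanding the
squares therefore gives
\begin{multline}
\label{eq:expand}
V_{k+1}-V_k+2\eta R\\
\leq-\|E\|^2+2\eta\|g\|\|E\|+\eta^2\bigl(\|g\|^2+\|r\|^2\bigr).
\end{multline}

To bound $R$ from below, write $v_i:=h_i(\theta_i)-t_i$, so that
$r=v-\beta\mu$. By convexity,
$\langle s_i,\theta_i-\theta^\star\rangle
\geq h_i(\theta_i)-h_i(\theta^\star)\geq h_i(\theta_i)-G$.
Also $2\mu_m\leq1+\|\mu\|^2$. These two facts give, respectively,
\begin{align*}
\langle g,X\rangle&\geq\langle\mu,v\rangle+t_\av-G,\\
\langle r,\mu-\mathbf e_m\rangle
&\leq\langle\mu,v\rangle-v_m+\tfrac\beta2(1-\|\mu\|^2).
\end{align*}
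The graph is connected, so $\|z_m-z_\av\|\leq\|E\|/(\sigma\lambda_2)$.
With $\kappa:=(1+G_\psi)/(\sigma\lambda_2)$, or $\kappa:=0$ if $N=1$, it
follows that $t_\av+v_m\geq h_m(\theta_\av)-\kappa\|E\|$. Hence
\begin{equation}
\label{eq:R}
R\geq h_m(\theta_\av)-G-\kappa\|E\|-\tfrac\beta2(1-\|\mu\|^2).
\end{equation}

\emph{Absorbing the errors.}
Insert \eqref{eq:R} into \eqref{eq:expand}. The terms containing $E$
satisfy
\[
-\|E\|^2+2\eta(\|g\|+\kappa)\|E\|\leq\eta^2(\|g\|+\kappa)^2.
\]
Moreover, $\|g\|\leq1+(1+G_\psi)\|\mu\|$ and
$\|r\|\leq\sqrt N\,T+\beta_0\|\mu\|$. Thus
$(\|g\|+\kappa)^2+\|g\|^2+\|r\|^2\leq C_0(1+\|\mu\|^2)$ for a constant
$C_0$, and we obtain the one-step inequality
\begin{align}
&V_{k+1}-V_k+2\eta\bigl(h_m(\theta_\av)-G\bigr)\notag\\
&\qquad\leq C_0\eta^2(1+\|\mu\|^2)+\eta\beta(1-\|\mu\|^2)\notag\\
&\qquad=2\eta\beta+\eta(C_0\eta-\beta)(1+\|\mu\|^2).
\label{eq:step}
\end{align}

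\emph{Summing.}
Since $q<\tau$, the last term of \eqref{eq:step} is nonpositive for all
$k\geq k_0$, where $k_0$ is a constant. Its total contribution from
$k<k_0$ is at most a constant, because each iteration raises each
$\mu_i$ by at most $cT$. Also $V_K\geq0$ and
$V_0\leq N\operatorname{diam}(\mathcal Z)^2+1$. Summing \eqref{eq:step}
therefore gives, for a constant $C$,
\[
\sum_{k<K}\eta_k\bigl(h_m(\theta_\av[k])-G\bigr)
\leq C+\sum_{k<K}\eta_k\beta_k.
\]
By convexity, the left side is at least
$S_K\bigl(h_m(\bar\theta_w[K])-G\bigr)$. Maximizing over $m$ proves
\eqref{eq:general}. If $\tau=1-q$, then $S_K\geq cK^q$ and
$\sum_{k<K}\eta_k\beta_k\leq c\beta_0(1+\log K)$, which proves
\eqref{eq:rate}.
\end{proof}

\begin{remark}[Choice of parameters]
The analysis in~\cite{CM} assumes $q<\tau/2$ and $c\beta_0\leq1$. It
yields the exponent $\min\{q,\tau-2q,1-\tau\}$, which is at most $1/4$.
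The entry $\tau-2q$ comes from the worst-case bound
$\mu_i[k]=\mathcal O(k^q)$. Our proof does not use that bound, and
\eqref{eq:general} yields the exponent $\min\{q,1-\tau\}$. We do not
claim smaller constants: $k_0$, and hence $C$, can be large when $q$ is
close to $\tau$.
\end{remark}

\subsection{Outer Optimization}

EXOTIC maximizes $G$ over a tree of nested partitions of $\mathcal W$,
in which every cell has $B\geq2$ children. It spends at most $n$ inner
iterations in total. Appendix~\ref{app:exotic} states the procedure. As
in~\cite{CM}, we assume that there are $\alpha_{\mathcal W}>0$,
$\rho\in(0,1)$, $C_G>1$, and $d_G\geq0$ such that, with
$\nu:=\alpha_{\mathcal W}L_{\rm game}$, the following hold at every
depth $h$:
\begin{itemize}
\item[(i)] every cell has $d_{\mathcal W}$-diameter at most
$\alpha_{\mathcal W}\rho^h$;
\item[(ii)] at most $C_G\rho^{-d_Gh}$ cells contain a point $w$ with
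$G(w)\geq p^\star-2\nu\rho^h$.
\end{itemize}
The case $q=1/4$ of the following result is~\cite[Theorem~12]{CM}.

\begin{theorem}[Global outer-value guarantee]
\label{thm:outer}
Assume (i) and (ii), and let $q\in(0,1/2)$ and $\tau=1-q$. With the
DRPDM oracle and budget $n$, EXOTIC returns a tuple $\widehat w_n$
satisfying
\[
0\leq p^\star-G(\widehat w_n)=\tO\bigl(n^{-1/(d_G+1/q)}\bigr).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The oracle never underestimates. Hence a cell containing a maximizer can
lose to an accurately evaluated cell only if that cell is near-optimal.
By (ii), this happens a limited number of times at each depth, so the
search follows the maximizer to the depth that the budget allows.
Appendix~\ref{app:outer} gives the complete proof.
\end{proof}

\section{Conclusion}

The uniform accuracy of DRPDM follows from the single inequality
\eqref{eq:step}. No growth rate for the multipliers, consensus rate, or
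averaged dual variable is needed. Removing these estimates also removes
the restriction that limited the exponent to $1/4$, and a counting
argument carries the resulting rates over to the outer search.

\begin{thebibliography}{99}

\bibitem{MS}
D.~Monderer and L.~S. Shapley, ``Potential games,''
\emph{Games Econ. Behav.}, vol.~14, 1996.

\bibitem{COP}
O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo, ``Dynamics in
near-potential games,'' \emph{Games Econ. Behav.}, vol.~82, 2013.

\bibitem{Guo}
X.~Guo, X.~Li, C.~Maheshwari, S.~Sastry, and M.~Wu, ``Markov
$\alpha$-potential games,'' arXiv:2305.12553.

\bibitem{CM}
Y.~Chen and C.~Maheshwari, ``Distributed learning of $\alpha$-potential
functions in strategic multi-agent systems,'' arXiv:2610.05516, 2026.

\bibitem{EXOTIC}
C.~Maheshwari, C.~Pimpalkhare, and D.~Chatterjee, ``EXOTIC: An exact,
optimistic, tree-based algorithm for min-max optimization,''
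arXiv:2508.12479.

\bibitem{KL}
M.~Badiei Khuzani and N.~Li, ``Distributed regularized primal-dual
method: Convergence analysis and trade-offs,'' arXiv:1609.08262.

\bibitem{YHX}
D.~Yuan, D.~W.~C. Ho, and S.~Xu, ``Regularized primal--dual subgradient
method for distributed constrained optimization,''
\emph{IEEE Trans. Cybern.}, vol.~46, 2016.

\bibitem{YPS}
D.~Yuan, A.~Proutiere, and G.~Shi, ``Distributed online optimization
with long-term constraints,'' \emph{IEEE Trans. Autom. Control},
vol.~67, 2022.

\bibitem{LWL}
Z.~Luo, L.~Wang, and X.~Liu, ``Beyond finite-sum optimization: A
primal-dual method for decentralized finite-max optimization,''
arXiv:2610.26555, 2026.

\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar, ``Subgradient methods for saddle-point
problems,'' \emph{J. Optim. Theory Appl.}, vol.~142, 2009.

\bibitem{MJY}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online
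convex optimization with long term constraints,''
\emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{NL}
A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,''
arXiv:1407.7585.

\bibitem{YLY}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized
gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

\bibitem{Nedic}
A.~Nedi\'c, ``Random algorithms for convex minimization problems,''
\emph{Math. Program.}, vol.~129, 2011.

\bibitem{BGV}
P.~L. Bartlett, V.~Gabillon, and M.~Valko, ``A simple parameter-free and
adaptive approach to optimization under a minimal local smoothness
assumption,'' in \emph{Proc. Algorithmic Learning Theory}, 2019.

\bibitem{Levin}
V.~L. Levin, ``Application of E.~Helly's theorem to convex programming,
problems of best approximation and related questions,''
\emph{Math. USSR-Sb.}, vol.~8, 1969.

\bibitem{Borwein}
J.~M. Borwein, ``Direct theorems in semi-infinite convex programming,''
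\emph{Math. Program.}, vol.~21, 1981.

\bibitem{DGK}
L.~Danzer, B.~Gr\"unbaum, and V.~Klee, ``Helly's theorem and its
relatives,'' in \emph{Convexity}, Proc. Sympos. Pure Math., vol.~7, 1963.

\end{thebibliography}

\appendices

\section{The EXOTIC Tree-Search Procedure}
\label{app:exotic}

We restate the procedure of~\cite{EXOTIC} as it is used in~\cite{CM}.
Every cell contains a fixed representative $w$, and we call $G(w)$ the
\emph{true value} of the cell. To \emph{evaluate} the cell with budget
$K$ is to set its \emph{stored value} to $\widehat G_K(w)$. Put
\[
H:=\Bigl\lfloor\frac{2n}{5B(1+\log n)^2}\Bigr\rfloor,\qquad
K_{h,m}:=\Bigl\lfloor\frac{H}{hm}\Bigr\rfloor.
\]
\begin{enumerate}
\item Evaluate the cells of depth $1$ with budget $H$.

\item For $h=1,\ldots,H$, run rounds $m=1,\ldots,\lfloor H/h\rfloor$. In
round $m$, consider the unopened cells of depth $h$ that were evaluated
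with budget at least $K_{h,m}$. If there are any, \emph{open} one of
largest stored value, that is, evaluate its children with budget
$K_{h,m}$.

\item For $p=0,\ldots,\lfloor\log_2H\rfloor$, select a cell of largest
stored value among those whose budget in steps 1--2 was at least $2^p$,
and evaluate it again with budget $\lfloor H/2\rfloor$. Return the
representative $\widehat w_n$ of a selected cell of largest stored
value.
\end{enumerate}
The three steps cost at most $BH$, $BH(1+\log H)^2$, and
$H(1+\log_2H)/2$ inner iterations. The total is at most
$\frac52BH(1+\log n)^2\leq n$.

\section{Proof of Theorem~\ref{thm:outer}}
\label{app:outer}

The lower bound follows from Proposition~\ref{prop:helly}. If $\nu=0$,
then $G$ is constant and the error is zero. So assume that $\nu>0$ and
that $n$ is large.

\emph{Choosing a depth.}
For an integer $D\geq1$, let $M_D:=\lfloor C_G\rho^{-d_GD}\rfloor$, and
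let $Q_D$ be the least number in $\{1,2,4,\ldots\}$ with
$C_1(1+\log n)Q_D^{-q}\leq\nu\rho^D$. Take the largest $D$ such that
\begin{equation}
\label{eq:depth}
2D^2M_DQ_D\leq H.
\end{equation}
Since $Q_D$ is of order $(\rho^{-D}\log n)^{1/q}$, such a $D$ exists and
is $\mathcal O(\log n)$. As \eqref{eq:depth} fails for $D+1$, we have
$H\leq\rho^{-(d_G+1/q)D}(\log n)^{\mathcal O(1)}$. Hence
\[
\varepsilon:=\nu\rho^D=\tO\bigl(n^{-1/(d_G+1/q)}\bigr).
\]
It suffices to show that $G(\widehat w_n)\geq p^\star-3\varepsilon$.

Write $M:=M_D$ and $Q:=Q_D$. By \eqref{eq:rate}, a stored value is never
below the true value, and it exceeds the true value by at most
$\varepsilon$ if it was computed with budget at least $Q$. Fix a
maximizer of $G$, and let $\mathcal W_h^\star$ be the cell of depth $h$
that contains it. By (i) and Proposition~\ref{prop:helly}, the true
value of $\mathcal W_h^\star$ is at least $p^\star-\nu\rho^h$.

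\emph{Following the maximizer.}
We show by induction on $h=1,\ldots,D$ that $\mathcal W_h^\star$ is
evaluated with budget at least $Q$ and is opened by round $hM$.

Consider the $M$ rounds $(h-1)M<m\leq hM$ at depth $h$. By
\eqref{eq:depth}, these rounds take place and have $K_{h,m}\geq Q$. The
cell $\mathcal W_h^\star$ was evaluated with budget $H$ if $h=1$, and by
induction with budget at least $K_{h-1,(h-1)M}$ if $h>1$. In either
case, its budget is at least $K_{h,m}$ for each of these rounds.

Suppose that $\mathcal W_h^\star$ is still unopened after round $hM$.
Then it competed in all $M$ rounds and lost to $M$ distinct cells. Each
of them had budget at least $Q$, and so has true value at least
$p^\star-\nu\rho^h-\varepsilon\geq p^\star-2\nu\rho^h$. Together with
$\mathcal W_h^\star$, this gives $M+1>C_G\rho^{-d_Gh}$ such cells,
contrary to (ii). The induction is complete.

\emph{The final selection.}
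By \eqref{eq:depth}, $Q\leq\lfloor H/2\rfloor$. Consider step~3 with
$2^p=Q$. The cell $\mathcal W_D^\star$ competes, so the selected cell
has stored value at least $p^\star-\varepsilon$. This value was computed
with budget at least $Q$, whether or not it was overwritten earlier in
step~3. The true value of the selected cell, and hence its final stored
value, is therefore at least $p^\star-2\varepsilon$. The returned cell
has a stored value at least as large, computed with budget
$\lfloor H/2\rfloor\geq Q$. Thus
$G(\widehat w_n)\geq p^\star-3\varepsilon$.
\hfill$\blacksquare$

\end{document}
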